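\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}

\title{Retrospective change-point estimation in multivariate linear models: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of locating a change-point in a multivariate linear model with $\psi$-mixing errors is revisited. The main theorem of Brodsky and Darkhovsky (2011) asserts strong consistency and an exponential error bound for the maximum point of a matrix cumulative sum. We show that it is false as stated: for every admissible design with two or more predictors, the estimate is inconsistent for some parameters. A corrected theorem is then proved from two elementary lemmas. It keeps the statistic and the assumptions, and changes the decision rule. Its error bound has the original form under a non-degeneracy condition, which cannot be dropped for any estimate. The same lemmas give the bound for the original estimate whenever the constant $\lambda_F$ in that bound is positive. They also cover stochastic predictors and an unknown number of change-points.
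\end{abstract}

\section{Introduction}

Our subject is the estimation, from a complete sample, of the instants at which the coefficients of a linear model change. We first recall the closest earlier work.

Quandt (1958) located a change in a regression by maximum likelihood. The least squares theory was developed by Bai (1997) and by Bai and Perron (1998). Nyblom (1989) and Hansen (1992) tested stability with cumulative sums of predictors multiplied by residuals. Darkhovsky (1995) studied nonparametric change-point estimates for regression on known functions of time.

Brodsky and Darkhovsky (2011), cited below as [BD], estimate the change-point by maximizing the norm of such a cumulative sum. Their main result is Theorem~3, which their Theorems 4 and 5 extend. It asserts almost sure convergence and an exponential bound for the error probability. The same criterion belongs to the weighted family of Baek (2018), who assumes that the noise-free criterion peaks at the change-point.

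In [BD] this property is derived, in formulas (C.0)--(C.9), and the derivation contains an error. From $A(\theta)>A(t)>0$ it is concluded that $A^2(\theta)>A^2(t)$. The argument treats a non-symmetric matrix with positive eigenvalues as positive definite. We shall see that the theorem itself is false, so \emph{no proof of it exactly as stated is possible}. We know of no earlier correction.

Our proof of the corrected theorem needs neither the position nor the sharpness of a maximum. We cut the sample where both parts look most stationary, and apply the triangle inequality. The ingredients have the following origins. Worsley (1986) and Elliott and M\"uller (2007) built confidence sets by testing the two sides of a candidate point. Davies and Kovac (2001) and Frick, Munk and Sieling (2014) select the simplest fit whose residuals pass a test. Fryzlewicz (2020) bounds sums of fitted residuals by sums of true errors for arbitrary predictors. The splitting of a mixing sequence into residue classes, with the accompanying constants, is taken from [BD].

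The paper has three goals:

1) To show which assertions of [BD, Theorem 3] cannot be kept.

2) To give a short proof of strong consistency and of an exponential bound under the assumptions of that theorem, and to prove the bound for the original estimate under the missing hypothesis.

3) To extend the argument to stochastic predictors and multiple change-points.

Section 2 gives the model and the statement under discussion. Section 3 contains the counterexamples and two lemmas, Section 4 the main results, and Section 5 the conclusions. The proofs are in the Appendix and use no result of [BD]. Appendices B and C make up the proof of the corrected theorem.

\section{Problem statement and general assumptions}

\subsection{General model}

We observe $X(n)\in\mathbb{R}^K$ and $Y(n)\in\mathbb{R}^M$, where
\[
Y(n)=\Pi(n)X(n)+\nu_n,\qquad n=1,\dots,N.
\]
Until Subsection 4.2 there is one change-point $n_\theta=[\theta N]$. Thus $\Pi(n)=a$ for $n\le n_\theta$ and $\Pi(n)=b$ afterwards. Here $\theta\in[\beta,\alpha]$, the numbers $0<\beta<\alpha<1$ are known, and $D=(a-b)^*\ne0$. The star denotes transposition, $[\,\cdot\,]$ the integer part, and $\|C\|^2=\tr(CC^*)$.

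A \emph{segment} is a set $U=(p,q]$ of consecutive indices, possibly empty. Put
\[
P_U=\frac1N\sum_{i\in U}X(i)X^*(i),\qquad
S_U=\frac1N\sum_{i\in U}X(i)\nu_i^*,\qquad
s=\max_U\|S_U\|.
\]
For a segment $W=(p,q]$, let $c_W$ be any least squares estimate of a constant coefficient matrix from the data in $W$. The residuals do not depend on the choice of $c_W$. Define
\[
\ZZ_W(n)=\frac1N\sum_{p<i\le n}X(i)\big(Y(i)-c_WX(i)\big)^*,\qquad
\tau(W)=\max_{p\le n\le q}\|\ZZ_W(n)\|.
\]
The normal equations say that $\ZZ_W(q)=0$. The statistic of [BD] is $\ZZ_N=\ZZ_{(0,N]}$. Their estimate is $\hat\theta_N=\hat n/N$, where $\hat n$ maximizes $\|\ZZ_N(n)\|$ over $[\beta N]\le n\le[\alpha N]$.

\subsection{General assumptions}

Fix $g,T>0$ and a sequence $\psi(r)\to0$, none of which depends on $N$ or $\theta$. We use two conditions on a centred scalar sequence $\xi_n$.

A) \emph{Mixing condition.} If the event $G$ is determined by $\xi_i$, $i\le n$, and the event $H$ by $\xi_i$, $i\ge n+r$, then
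\[
|\PP(G\cap H)-\PP(G)\PP(H)|\le\psi(r)\PP(G)\PP(H).
\]

B) \emph{Cram\'er condition.} $\EE e^{u\xi_n}\le e^{gu^2/2}$ for all $n$ and all $|u|\le T$.

\medskip
The assumptions for deterministic predictors are the following.

a) Every entry of $X(n)\nu_n^*$ is a centred sequence satisfying A) and B).

b) $X(n)=F(n/N)$ with $F$ continuous on $[0,1]$. We write $\Sigma=FF^*$.

c) $A(t_1,t_2)=\int_{t_1}^{t_2}\Sigma(t)\,dt$ is positive definite for $0\le t_1<t_2\le1$.

\medskip
In [BD] the noise conditions are worded for pairwise products of coordinates; a) is the form in which their proof applies them. We write $A(t)=A(0,t)$ and $I=A(1)$.

For $x>0$ put $h(x)=\frac14\min(x^2/g,\,Tx)$. Let $m_0(x)$ be the least $r\ge1$ with $\ln(1+\psi(r))\le h(x)$, and define
\[
\Phi_N(x)=\max\big(m_0(x),2\big)\exp\big(-Nh(x)/m_0(x)\big).
\]
This function does not increase in $x>0$ and decays exponentially in $N$. For $x\le0$ put $\Phi_N(x)=1$.

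\subsection{The statement under discussion}

Let $B=I^{-1}A(\theta,1)D$. This matrix has the same rank as $D$. Define
\begin{equation}\label{m}
m(t)=\begin{cases}A(t)B,&t\le\theta,\\ A(t,1)(D-B),&t\ge\theta.\end{cases}
\end{equation}
The two expressions agree at $t=\theta$. With $t$ and $\theta$ ranging over $[\beta,\alpha]$, put
\[
\mathcal{M}=\max_\theta\|m(\theta)\|,\qquad
\lambda_F=\inf_{t\ne\theta}\frac{\|m(\theta)\|^2-\|m(t)\|^2}{|\theta-t|\,\|D\|^2}.
\]
Theorem 3 of [BD] assumes a)--c) and $\operatorname{rank}B=M$. It asserts that $\hat\theta_N\to\theta$ almost surely and that, for $0<\epsilon<\alpha-\beta$ and $N>N_0$,
\begin{equation}\label{claim}
\begin{gathered}
\sup_\theta\PP_\theta\{|\hat\theta_N-\theta|>\epsilon\}\le m_0(x)\exp\big(-\beta Nh(x)/m_0(x)\big),\\
x=\frac1{\mathcal{R}}\Big(\frac{\epsilon\lambda_F\|D\|^2}{4\mathcal{M}}-\frac{L_F}N\Big).
\end{gathered}
\end{equation}
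The constants $N_0,\mathcal{R},L_F$ do not depend on $\epsilon$ or on the noise. The proof claims that $\lambda_F>0$ always holds.

\section{Preliminary results}

\subsection{Counterexamples}

\begin{thm}\label{neg}
Let the errors be independent standard Gaussian vectors.

\textup{(i)} Let $F(t)=(1,\,12t-6)^*$, $a=(1,0)$, $b=(0,0)$, $\beta=1/10$, $\alpha=3/5$ and $\theta=1/2$. Then a)--c) hold and $\operatorname{rank}B=M=1$, but $\limsup\hat\theta_N\le2/5$ almost surely.

\textup{(ii)} Let $K\ge2$ and $M\le K$, and let $F$ be any function satisfying b) and c). There are $\theta\in(\beta,\alpha)$ and $D$ of rank $M$ such that, almost surely, $\theta$ is not a limit point of $\hat\theta_N$.

\textup{(iii)} Let $F(t)=t-1/2$, $a=1$, $b=0$ and $\beta<1/2<1/2+3\epsilon<\alpha$. Then a)--c) hold and $\operatorname{rank}B=M=1$, but every sequence of estimates $\bar\theta_N$ satisfies
\[
\liminf_{N\to\infty}N^{-1}\ln\sup_\theta\PP_\theta\{|\bar\theta_N-\theta|>\epsilon\}\ge-9\epsilon^3/8 .
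\]
\end{thm}

Example (i) is a shift of the intercept in a regression on a linear trend. It also refutes [BD, Theorem 4], whose assumptions allow non-random predictors. By (ii), no stronger assumption on the design alone can restore consistency when $K\ge2$.

Part (iii) concerns the form of the bound. With any positive constant in place of $\lambda_F$, inequality \eqref{claim} would bound the same limit above by $-c\epsilon^2$ for small $\epsilon$, with a fixed $c>0$. Hence a)--c) alone do not yield \eqref{claim} for any estimate.

Theorem \ref{neg} is proved in Appendix A.

\subsection{Two inequalities}

Call a segment $V$ \emph{$\kappa$-regular} if $P_V$ is invertible and $\|P_UP_V^{-1}\|\le\kappa$ for all segments $U$. Taking $U=V$ shows that $\kappa\ge1$.

Long segments are regular. Indeed, fix $d\in(0,1)$. By c), the matrices $A(t_1,t_2)$ with $t_2-t_1\ge d$ form a compact set of invertible matrices. So there are $\kappa,\eta>0$, depending only on $\Sigma$ and $d$, such that every segment of length at least $dN$ is $\kappa$-regular as soon as
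\begin{equation}\label{reg}
\omega_N:=\max_{p\le q}\|P_{(p,q]}-A(p/N,q/N)\|\le\eta .
\end{equation}
Under b) the $P_U$ are Riemann sums of a continuous function, and $\omega_N\to0$.

The first lemma holds for every realization of the sample.

\begin{lem}\label{path}
\textup{(i)} If $\Pi$ is constant on a $\kappa$-regular segment $W$, then $\tau(W)\le2\kappa s$.

\textup{(ii)} Let a segment $W$ contain a segment $U$ on which $\Pi=a$ and a $\kappa$-regular segment $V$ on which $\Pi=b$. Then
\[
\|P_U(a-b)^*\|\le2\kappa\big(2\tau(W)+s\big).
\]
\end{lem}

\begin{lem}\label{prob}
Let a) hold and put $R=8(KM)^{3/2}$. Then $\PP\{s\ge Rx\}\le\Phi_N(x)$ for all $x$ and $N$.
\end{lem}

Both lemmas are proved in Appendix B.

\section{Main results}

\subsection{Unique change-point}

In this subsection $\kappa$ corresponds to $d=\min(\beta,1-\alpha)/2$, and $\mathcal{R}=10\kappa^2R$.

\subsubsection{Deterministic predictors}

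Let $\tilde n$ be any point minimizing
\[
\max\big\{\tau((0,n]),\ \tau((n,N])\big\},\qquad[\beta N]\le n\le[\alpha N],
\]
and put $\tilde\theta_N=\tilde n/N$. Let $J_N(\epsilon)$ be the minimum of $\|P_UD\|$ over the segments $U\subset([\beta N],[\alpha N]]$ of length at least $\epsilon N-1$. Finally, put
\[
\mu=\|D\|^{-1}\min_{\beta\le t\le\alpha}\tr\big(D^*\Sigma(t)D\big).
\]

\begin{thm}\label{main}
Let a)--c) hold. Then $\tilde\theta_N\to\theta$ almost surely. For $N>N_0(F,\alpha,\beta)$ and all $0<\epsilon<\alpha-\beta$,
\begin{equation}\label{bound}
\sup_{\beta\le\theta\le\alpha}\PP_\theta\{|\tilde\theta_N-\theta|>\epsilon\}\le\Phi_N\big(J_N(\epsilon)/\mathcal{R}\big).
\end{equation}
Moreover,
\begin{equation}\label{J}
\liminf_{N\to\infty}J_N(\epsilon)>0,\qquad J_N(\epsilon)\ge\mu\,(\epsilon-1/N).
\end{equation}
\end{thm}

\begin{rmk}
No rank condition is needed, and the error probability always decays exponentially. If $\mu>0$, that is, if $aF(t)\ne bF(t)$ on $[\beta,\alpha]$, the argument of $\Phi_N$ can be taken linear in $\epsilon$ and $1/N$, as in \eqref{claim}. By Theorem \ref{neg}(iii) this proviso cannot be omitted. Direct computation of $\tilde n$ takes $O(N^2)$ operations, against $O(N)$ for $\hat n$.
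\end{rmk}

Theorem \ref{main} is proved in Appendix C. For the original estimate the following remains true.

\begin{thm}\label{orig}
Let a)--c) hold.

\textup{(i)} Almost surely, every limit point of $\hat\theta_N$ maximizes $\|m(t)\|$ on $[\beta,\alpha]$. In particular, $\hat\theta_N\to\theta$ almost surely if $K=1$ or if $\lambda_F>0$.

\textup{(ii)} If $\lambda_F>0$, then for $N>N_0(F,\alpha,\beta,D)$ and all $\epsilon>0$,
\[
\sup_{\beta\le\theta\le\alpha}\PP_\theta\{|\hat\theta_N-\theta|>\epsilon\}\le
\Phi_N\Big(\frac{\lambda_F\|D\|^2}{4\mathcal{M}\mathcal{R}}\Big(\epsilon-\frac1N\Big)\Big).
\]
\end{thm}

\begin{rmk}
If $m_0(x)\ge2$, then $\Phi_N(x)$ is smaller than the right side of \eqref{claim}, since $\beta<1$. If $m_0(x)=1$, this holds once $(1-\beta)Nh(x)>\ln2$. So part (ii) gives \eqref{claim}, with $L_F=\lambda_F\|D\|^2/(4\mathcal{M})$, for each fixed $\epsilon$ and all large $N$.

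The factor $m_0=1$ in \eqref{claim} cannot be valid from an index $N_0$ that is independent of the noise. Take $F\equiv1$, $\nu_1=\pm\sigma$ with equal probabilities, and all other errors zero. For fixed $N\ge1/\beta$ and large $\sigma$, the term $(1-n/N)\nu_1/N$ dominates $\ZZ_N(n)$. Then $\hat n=[\beta N]$ surely, and the left side of \eqref{claim} equals $1$.
\end{rmk}

Theorem \ref{orig} is proved in Appendix D.

\subsubsection{Stochastic predictors}

Replace b) by the following assumption.

b$'$) $\EE X(n)X^*(n)=\Sigma(n/N)$ with $\Sigma$ continuous, and every entry of $X(n)X^*(n)-\Sigma(n/N)$ satisfies A) and B).

This covers the setting of [BD, Theorem 4], where a martingale-difference assumption makes $X(n)\nu_n^*$ centred. We now define $J_N(\epsilon)$ with $\EE P_U$ in place of $P_U$.

\begin{thm}\label{stoch}
Let a), b$'$) and c) hold. Then $\tilde\theta_N\to\theta$ almost surely and \eqref{J} holds. For each $0<\epsilon<\alpha-\beta$ there are $c_1,c_2>0$ such that, for all $N$,
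\[
\sup_{\beta\le\theta\le\alpha}\PP_\theta\{|\tilde\theta_N-\theta|>\epsilon\}\le c_1e^{-c_2N}+\Phi_N\big(J_N(\epsilon)/(2\mathcal{R})\big).
\]
\end{thm}

The proof is in Appendix E.

\subsection{Multiple change-points}

Let $0=\theta_0<\theta_1<\dots<\theta_{k+1}=1$, with $k\ge0$ unknown, and put $n_i=[\theta_iN]$. Suppose that $\Pi=a_i$ on $(n_{i-1},n_i]$, where $a_i\ne a_{i+1}$. The proof of [BD, Theorem 5] invokes their Theorem 3, so we replace their recursive procedure as well.

Define the \emph{cost} of a partition of $(0,N]$ into segments as the largest value of $\tau$ on its segments. Fix a threshold $C>0$ and proceed in two steps.

1. Among the partitions of cost at most $C$, keep those with the fewest segments. (The partition into single points has cost zero.)

2. Among those, choose one of least cost.

Let $\tilde k_N$ be the number of cuts in this partition, and let $N\tilde\theta_{N1}<N\tilde\theta_{N2}<\dots$ be the cuts.

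\begin{thm}\label{mult}
Let a), c) and either b) or b$'$) hold. There is $C_0>0$, depending only on $\Sigma$, the $\theta_i$ and the $a_i$, with the following property. For all $0<C<C_0$ and $\delta>0$ there are $c_1,c_2>0$ such that
\[
\PP\big\{\tilde k_N=k\ \text{and}\ |\tilde\theta_{Ni}-\theta_i|\le\delta\ \text{for}\ i=1,\dots,k\big\}\ge1-c_1e^{-c_2N}.
\]
\end{thm}

An upper bound on the threshold is also imposed in [BD, Appendix E]. Theorem \ref{mult} is proved in Appendix F.

\section{Conclusions}

1. Under a)--c), the estimate of [BD] is consistent for all parameters if and only if there is a single predictor. It satisfies an exponential bound of the stated form when $\lambda_F>0$.

2. Applying the same statistic to both sides of a candidate cut gives strong consistency and an exponential bound under a)--c) alone. The proof needs one algebraic identity and one maximal inequality.

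3. The same two facts handle stochastic predictors and an unknown number of change-points.

\bigskip
\noindent{\Large\bf Appendix. Proofs of theorems}
\appendix

\section{Proof of Theorem \ref{neg}}

For (i) and (ii) we use Theorem \ref{orig}(i), whose proof does not depend on this section.

(i) Here $I=\operatorname{diag}(1,12)$ and $A(\frac12,1)D=(\frac12,\frac32)^*$. Hence $B=(\frac12,\frac18)^*$ and $F^*(t)B=\frac32t-\frac14$. Integrating $FF^*B$ gives
\[
m(t)=\Big(\tfrac14t(3t-1),\ \ 6t\big(t-\tfrac12\big)^2\Big)^*,\qquad t\le\tfrac12 .
\]
Since $D-B=(\frac12,-\frac18)^*$, the reflection $t\mapsto1-t$ changes only the sign of the second coordinate of $m$. So for $t\in[\frac25,\frac35]$,
\[
\|m(t)\|\le\tfrac1{16}+\tfrac3{100}<\tfrac19\le\|m(\tfrac16)\| .
\]
All maximum points of $\|m\|$ on $[\beta,\alpha]$ therefore lie below $2/5$.

(ii) We first find $\theta\in(\beta,\alpha)$ such that $F(\theta)$ and $A(\theta)F(\theta)$ are linearly independent. Suppose there is none. By c), $F$ has no zeros on some open interval $G\subset(\beta,\alpha)$. On $G$ we have $AF=\chi F$ with a continuous scalar function $\chi$. Since $A$ is symmetric and $A'=FF^*$, it follows that $(A^j)'=j\chi^{j-1}FF^*$. Thus, for $u,t\in G$,
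\[
p(A(t))-p(A(u))=\int_u^tp'(\chi(w))F(w)F^*(w)\,dw
\]
for every polynomial $p$. By uniform approximation of $p$ and $p'$, this holds for every continuously differentiable $p$.

Fix $u\in G$. Choose $p$ equal to $1$ near $\chi(u)$ and to $0$ at any other eigenvalue of $A(u)$. For $t$ near $u$ the integral vanishes, and so
\[
p(A(u))F(t)=p(A(t))F(t)=F(t).
\]
By c) these vectors span $\mathbb{R}^K$. Hence $p(A(u))$ is the identity, and $A(u)$ is a scalar matrix. As $u$ was arbitrary, the derivative $FF^*$ is also scalar on $G$. It has rank one, which contradicts $K\ge2$.

For the point $\theta$ just found, choose $v$ with $v^*F(\theta)=1$ and $v^*A(\theta)F(\theta)=-1$. The left derivative of $\|m(t)\|^2$ at $\theta$ is
\[
2\tr\big(B^*A(\theta)F(\theta)F^*(\theta)B\big).
\]
It equals $-2$ for $B=(v,0,\dots,0)$, so it is negative for some nearby $B$ of rank $M$. This $B$ arises from $D=A(\theta,1)^{-1}IB$. For this $D$, the point $\theta$ does not maximize $\|m\|$ on $[\beta,\alpha]$.

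(iii) We use the standard two-point argument with $\theta=\frac12$ and $\theta'=\frac12+3\epsilon$. The two samples are Gaussian with identity covariance. The squared distance between their means is
\[
\Delta_N^2=N\Big(\int_0^{3\epsilon}u^2\,du+o(1)\Big)=N\big(9\epsilon^3+o(1)\big).
\]
No estimate is within $\epsilon$ of both points. By the Neyman--Pearson lemma, the two error probabilities therefore sum to at least $2\PP\{\zeta>\Delta_N/2\}$, where $\zeta$ is standard Gaussian. The logarithm of this quantity is asymptotic to $-\Delta_N^2/8$. \qed

\section{Proofs of Lemmas \ref{path} and \ref{prob}}

\emph{Lemma \ref{path}.} If $\Pi=a$ on $U=(n,n']\subset W$, then
\begin{equation}\label{id}
\ZZ_W(n')-\ZZ_W(n)=P_U(a-c_W)^*+S_U .
\end{equation}

(i) Let $\Pi=a$ on $W=(p,q]$. For $U=W$ the left side of \eqref{id} vanishes, so $(a-c_W)^*=-P_W^{-1}S_W$. Taking $U=(p,n]$ gives $\ZZ_W(n)=S_U-P_UP_W^{-1}S_W$. The norm of this matrix is at most $(1+\kappa)s\le2\kappa s$.

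(ii) By \eqref{id}, both $P_U(a-c_W)^*$ and $P_V(b-c_W)^*$ have norm at most $2\tau(W)+s$. The claim follows from
\[
P_U(a-b)^*=P_U(a-c_W)^*-\big(P_UP_V^{-1}\big)\,P_V(b-c_W)^*.
\]
\qed

\medskip
\noindent\emph{Lemma \ref{prob}.} Let $x>0$. Write $h=h(x)$, $m_0=m_0(x)$, $\rho=2KM$ and $u=\min(x/g,T)$. Then $ux=4h$ and $gu^2/2\le2h$.

Let $\xi_n$ be an entry of $X(n)\nu_n^*$ taken with either sign. There are $\rho$ such sequences. Split the indices into residue classes modulo $m_0$. There are $\min(m_0,N)$ non-empty classes, each has at most $\ell=\lceil N/m_0\rceil$ elements, and $\ell\min(m_0,N)\le2N$.

By A) and B), the conditional expectation of $e^{u\xi_n}$ given the earlier terms of its class is at most $(1+\psi(m_0))\EE e^{u\xi_n}\le e^{3h}$. Let $\sigma_j$ be the sum of the first $j$ terms of a class. Then $\exp(u\sigma_j-3hj)$ is a non-negative supermartingale starting at $1$. By the inequality of Ville (1939), such a process reaches a level $y$ with probability at most $1/y$. Therefore
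\[
\PP\{\max_j\sigma_j\ge\rho\ell x\}\le e^{-(4\rho-3)h\ell}\le e^{-\rho Nh/m_0}.
\]
There are at most $\rho m_0$ such events. If none occurs, every entry of every $S_{(0,n]}$ is less than $2\rho x$ in absolute value, and so $s<4\rho\sqrt{KM}\,x=Rx$. Since $\rho\le2^{\rho-1}$,
\[
\PP\{s\ge Rx\}\le\rho m_0e^{-\rho Nh/m_0}\le\Phi_N(x)^\rho .
\]
A probability does not exceed its $\rho$-th root, and the lemma follows. \qed

\section{Proof of Theorem \ref{main}}

By \eqref{reg}, the segments $(0,n_\theta]$ and $(n_\theta,N]$ are $\kappa$-regular for $N>N_0$ and all $\theta$. Lemma \ref{path}(i) gives $\tau\le2\kappa s$ on both. By the choice of $\tilde n$, also $\tau\le2\kappa s$ on $(0,\tilde n]$ and on $(\tilde n,N]$.

Let $U$ be the segment between $\tilde n$ and $n_\theta$. If $\tilde n\le n_\theta$, take $W=(\tilde n,N]$ and $V=(n_\theta,N]$. Otherwise take $W=(0,\tilde n]$ and $V=(0,n_\theta]$, and exchange $a$ and $b$. In both cases Lemma \ref{path}(ii) gives
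\begin{equation}\label{key}
\|P_UD\|\le2\kappa(4\kappa s+s)\le10\kappa^2s .
\end{equation}
If $|\tilde\theta_N-\theta|>\epsilon$, then $U$ has length at least $\epsilon N-1$, and so $10\kappa^2s\ge J_N(\epsilon)$. Lemma \ref{prob} now gives \eqref{bound}.

For every segment $U$, the Cauchy--Schwarz inequality yields
\[
\|D\|\,\|P_UD\|\ge\tr(D^*P_UD)=\frac1N\sum_{i\in U}\tr\big(D^*\Sigma(i/N)D\big).
\]
This gives the second part of \eqref{J}. Together with $\omega_N\to0$ and c), it also gives
\[
\|D\|\liminf_{N\to\infty}J_N(\epsilon)\ge\min_{0\le t\le1-\epsilon}\tr\big(D^*A(t,t+\epsilon)D\big)>0 .
\]
So the right side of \eqref{bound} is summable in $N$ for each $\epsilon$. The Borel--Cantelli lemma gives almost sure convergence. \qed

\section{Proof of Theorem \ref{orig}}

Let $m_N(n)$ be the value of $\ZZ_N(n)$ when all errors are zero. Put $B_N=P_{(0,N]}^{-1}P_{(n_\theta,N]}D$. The normal equations give the discrete form of \eqref{m}:
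\[
m_N(n)=P_{(0,n]}B_N\quad(n\le n_\theta),\qquad m_N(n)=P_{(n,N]}(D-B_N)\quad(n\ge n_\theta).
\]
The statistic is linear in $Y$. Applying Lemma \ref{path}(i) to the sample $Y(n)=\nu_n$, we get for large $N$
\begin{equation}\label{dev}
\max_n\|\ZZ_N(n)-m_N(n)\|\le2\kappa s .
\end{equation}

(i) By Lemma \ref{prob} and the Borel--Cantelli lemma, $s\to0$ almost surely. Also $m_N(n)-m(n/N)\to0$ uniformly in $n$ and $\theta$. Since $m$ is continuous, the claim about limit points follows from \eqref{dev}. If $\lambda_F>0$, then $\theta$ is the only maximum point. The same holds if $K=1$, because the scalar $A(t)$ strictly increases and $A(t,1)$ strictly decreases.

(ii) For $t<\theta$,
\[
\frac{\|m(\theta)\|^2-\|m(t)\|^2}{\theta-t}=\tr\Big(B^*\big(A(\theta)+A(t)\big)\frac{A(t,\theta)}{\theta-t}\,B\Big).
\]
The fraction on the right is an average of $\Sigma$, so the right side extends to a uniformly continuous function on $0\le t\le\theta\le1$. It is at least $\lambda_F\|D\|^2$ when $t,\theta\in[\beta,\alpha]$.

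The same identity holds for $m_N$, with sums in place of integrals. The average of $\Sigma(i/N)$ over $(n,n_\theta]$ differs from the average of $\Sigma$ over $[n/N,n_\theta/N]$ by at most the modulus of continuity of $\Sigma$ at $1/N$. The other factors also converge uniformly, and $n/N$, $n_\theta/N$ lie within $1/N$ of $[\beta,\alpha]$. The case $t>\theta$ is the same, with $A(t,1)$ and $D-B$ in place of $A(t)$ and $B$. Hence for $N>N_0$, all $\theta$ and all $[\beta N]\le n\le[\alpha N]$,
\[
\|m_N(n_\theta)\|^2-\|m_N(n)\|^2\ge\frac{\lambda_F\|D\|^2}{2}\,\frac{|n-n_\theta|}N,\qquad\|m_N(n_\theta)\|\le2\mathcal{M}.
\]
Take $n=\hat n$ and divide by $\|m_N(n_\theta)\|+\|m_N(\hat n)\|\le4\mathcal{M}$. By \eqref{dev} and the definition of $\hat n$,
\[
\frac{\lambda_F\|D\|^2}{8\mathcal{M}}\,\frac{|\hat n-n_\theta|}N\le\|m_N(n_\theta)\|-\|m_N(\hat n)\|\le4\kappa s .
\]
If $|\hat\theta_N-\theta|>\epsilon$, then $|\hat n-n_\theta|/N\ge\epsilon-1/N$. Since $\mathcal{R}\ge8\kappa R$, Lemma \ref{prob} completes the proof. \qed

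\section{Proof of Theorem \ref{stoch}}

The matrices $\EE P_U$ are Riemann sums of $\Sigma$, so the proof of \eqref{J} applies to them unchanged. Fix $r>0$ with $2r\le\eta$ and $2r\|D\|<\liminf J_N(\epsilon)$.

Apply Lemma \ref{prob} with $X(n)X^*(n)-\Sigma(n/N)$ in place of $X(n)\nu_n^*$. It shows that $\max_U\|P_U-\EE P_U\|\le r$ outside an event of exponentially small probability. For large $N$ this inequality implies $\omega_N\le2r$, hence \eqref{reg}, hence \eqref{key}. If also $|\tilde\theta_N-\theta|>\epsilon$, then
\[
10\kappa^2s\ge J_N(\epsilon)-r\|D\|\ge J_N(\epsilon)/2 .
\]
Lemma \ref{prob} gives the bound for large $N$, and the remaining $N$ are covered by enlarging $c_1$. Almost sure convergence follows as before. \qed

\section{Proof of Theorem \ref{mult}}

By Lemma \ref{prob} and the argument of Appendix E, each of $s$ and $\omega_N$ exceeds a fixed positive number only with exponentially small probability. So it is enough to prove the conclusion when $N$ is large and $s,\omega_N$ are below a sufficiently small constant.

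Put $d=\frac13\min_i(\theta_{i+1}-\theta_i)$. We may assume $\delta\le d$. Consider
\[
U_i=(n_i-[\delta N],\,n_i],\qquad V_i=(n_i,\,n_i+[\delta N]],\qquad i=1,\dots,k .
\]
By c) and \eqref{reg}, there are $\kappa_\delta,\gamma_\delta>0$, depending only on $\Sigma$, $\delta$ and the $a_i$, such that all segments of length at least $\delta N/2$ are $\kappa_\delta$-regular and $\|P_{U_i}(a_i-a_{i+1})^*\|\ge6\kappa_\delta\gamma_\delta$. If $s<\gamma_\delta$, Lemma \ref{path}(ii) gives $\tau(W)>\gamma_\delta$ for every segment $W\supset U_i\cup V_i$. Hence:
\begin{quote}
$(*_\delta)$\quad every partition of cost at most $\gamma_\delta$ has a cut within $\delta N$ of each of $\theta_1N,\dots,\theta_kN$.
\end{quote}
These $k$ neighbourhoods are disjoint.

Put $C_0=\gamma_d$. By Lemma \ref{path}(i), the true partition has cost at most $2\kappa_ds$, which is at most $\min(C,\gamma_\delta)$ for small $s$. Thus $\tilde k_N\le k$. Since $C<\gamma_d$, property $(*_d)$ gives $\tilde k_N\ge k$. The true partition therefore takes part in step 2, and the chosen partition has cost at most $\gamma_\delta$. By $(*_\delta)$, each of the $k$ neighbourhoods contains exactly one of its $k$ cuts. \qed

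\begin{thebibliography}{99}

\bibitem{Baek} Baek, Y. (2018). Estimation of a structural break point in linear regression models. arXiv:1811.03720 (version of June 2020).

\bibitem{Bai} Bai, J. (1997). Estimation of a change point in multiple regression models. \emph{Rev. Econ. Statist.} 79, 551--563.

\bibitem{BP} Bai, J., Perron, P. (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica} 66, 47--78.

\bibitem{BD} Brodsky, B., Darkhovsky, B. (2011). Retrospective change-point detection and estimation in multivariate linear models. arXiv:1110.5731.

\bibitem{Dar} Darkhovsky, B. S. (1995). Retrospective detection of the change-point in some models of regression type. \emph{Theory Probab. Appl.} 40, 748--753.

\bibitem{DK} Davies, P. L., Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.

\bibitem{EM} Elliott, G., M\"uller, U. K. (2007). Confidence sets for the date of a single break in linear time series regressions. \emph{J. Econometrics} 141, 1196--1218.

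\bibitem{FMS} Frick, K., Munk, A., Sieling, H. (2014). Multiscale change point inference. \emph{J. Roy. Statist. Soc. B} 76, 495--580.

\bibitem{Fry} Fryzlewicz, P. (2020). Narrowest Significance Pursuit: inference for multiple change-points in linear models. arXiv:2009.05431.

\bibitem{Han} Hansen, B. E. (1992). Testing for parameter instability in linear models. \emph{J. Policy Modeling} 14, 517--533.

\bibitem{Nyb} Nyblom, J. (1989). Testing for the constancy of parameters over time. \emph{J. Amer. Statist. Assoc.} 84, 223--230.

\bibitem{Qua} Quandt, R. E. (1958). The estimation of the parameters of a linear regression system obeying two separate regimes. \emph{J. Amer. Statist. Assoc.} 53, 873--880.

\bibitem{Vil} Ville, J. (1939). \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, Paris.

\bibitem{Wor} Worsley, K. J. (1986). Confidence regions and tests for a change-point in a sequence of exponential family random variables. \emph{Biometrika} 73, 91--104.

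\end{thebibliography}

\end{document}
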